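# On global attraction to critical multipliers under degeneracy of corank one: two positive cases and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract** On degenerate equality-constrained problems, Newton-type methods are observed to converge to critical Lagrange multipliers from random starting points. The available theorems either assume that the dual sequence converges or start it near a critical multiplier. We study the global question when the constraint Jacobian has corank one, second-order sufficiency holds for some multiplier, and critical multipliers exist. Suppose in addition that the curvature of the degenerate constraint is semidefinite on the kernel of the Jacobian, or that there are at most two critical multipliers. For homogeneous quadratic problems with one constraint, we prove that full-step SQP then converges to a critical multiplier from almost every starting point. For $C^3$ problems with simple critical multipliers, full-step SQP and linearly constrained Lagrangian methods do so with probability tending to one as the primal starting point approaches the solution. The dual starting point need not be near any multiplier. Without the additional hypothesis, global attraction can fail. We construct a quadratic problem with ten variables and one constraint, satisfying second-order sufficiency, for which SQP approaches a cycle of six noncritical multipliers from an open set of starting points, while the primal iterates converge linearly.

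**Keywords** Degenerate constraints · Critical multipliers · SQP · Linearly constrained Lagrangian method · Global convergence · Invariant measure

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05 · 37N40

## 1 Introduction

We deal with the problem
$$
\text{minimize } f(x)\quad\text{subject to } F(x)=0, \tag{1}
$$
where $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^l$ are of class $C^3$ near a stationary point $\bar x$. Let $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$, and let $\Lambda(\bar x)$ be the set of Lagrange multipliers at $\bar x$. Put
$$
H(\lambda)=\frac{\partial^2L}{\partial x^2}(\bar x,\lambda),\qquad V=\ker F'(\bar x),
$$
and let $\Pi$ be the orthogonal projector onto $V$. A multiplier $\lambda$ satisfies the second-order sufficient condition (SOSC) if $H(\lambda)$ is positive definite on $V$.

**Definition 1** A multiplier $\bar\lambda\in\Lambda(\bar x)$ is *critical* if the reduced Hessian $\Pi H(\bar\lambda)|_V$ is singular. A critical multiplier is *simple* if the kernel of this operator is one-dimensional.

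Critical multipliers usually form a thin subset of $\Lambda(\bar x)$. Yet Izmailov and Solodov [5,6] found that sequential quadratic programming (SQP) and related methods converge to them from random starting points, and lose the superlinear rate as a result; see also the survey [8]. The analysis in [5,6] assumes dual convergence, at least along suitable subsequences, and shows that a noncritical limit forces unusual behaviour. Nonconvergence of the dual sequence is named in [6] as the other possible cause of slow convergence, and is reported there to be uncommon.

Actual convergence to critical multipliers was proved by Uskov [14] for purely quadratic problems with one constraint, and by Izmailov and Uskov [9] for several constraints. Izmailov, Kurennoy and Solodov [4], extending work of Griewank [3], obtained starlike domains of attraction for general equations and perturbed Newton methods. To our knowledge, all such theorems are local in the dual variable. They do not say what happens when the initial multiplier is chosen at random, as it is in the experiments.

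We address this question for degeneracy of corank one, assuming that some multiplier satisfies SOSC and some other multiplier is critical. The answer depends on the curvature of the degenerate constraint on $V$.

- Suppose that this curvature is semidefinite, or that there are at most two critical multipliers. For homogeneous quadratic data, SQP converges to a critical multiplier from almost every starting point (Theorem 2). For general data with simple critical multipliers, SQP and the linearly constrained Lagrangian method do so with probability tending to one as $x^0\to\bar x$ (Theorem 3). Neither convergence nor boundedness of the iterates is assumed.
- With indefinite curvature and ten critical multipliers, both conclusions can fail. The dual sequence can oscillate forever for an open set of starting points (Theorem 4).

Section 2 fixes the assumptions and the methods, all of which take full steps. Section 3 treats the quadratic case by combining a monotone quantity with a measure that the iteration cannot concentrate. The monotone quantity is modelled on Kahan's monotone residuals for the Rayleigh quotient iteration [11, Ch. 4]. Section 4 passes to general problems. Section 5 gives the counterexample, in which the problem data serve as feedback gains that stabilize a cycle. Open sets of nonconvergence are known for the nonsymmetric Rayleigh quotient iteration [1]; here the pencil of Hessians is symmetric and definite.

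We use two standard facts about Lebesgue measure (see [2, Ch. 3] for the underlying formulas).

**(M1)** If a rational map has surjective derivative at some point, then preimages of null sets are null.

**(M2)** If a $C^1$ map $\Psi$ from an open subset of $\mathbf R^d$ to $\mathbf R^d$ is at most two-to-one, then $\int_E(\chi\circ\Psi)|\det\Psi'|\le2\int_{\Psi(E)}\chi$ for Borel sets $E$ and Borel functions $\chi\ge0$.

We also need the pole assignment theorem, combined with the Hautus test [13, Sects. 3.3 and 5.1].

**Theorem 1** *Let $E,G$ be real $d\times d$ matrices with $E$ nonsingular, and let $b\in\mathbf R^d$. If the matrix $[\zeta E-G,\ b]$ has rank $d$ for every $\zeta\in\mathbf C$, then $E^{-1}(G+b\beta^{\rm T})$ is nilpotent for some $\beta\in\mathbf R^d$.*

## 2 Assumptions and iterative framework

Our first two assumptions are the following.

**(A1)** $\operatorname{rank}F'(\bar x)=l-1$.

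**(A2)** Some $\hat\lambda\in\Lambda(\bar x)$ satisfies SOSC, and a critical multiplier exists.

Let $\nu$ be a unit vector spanning $\ker(F'(\bar x))^{\rm T}$, and let $B$ be the Hessian of $\langle\nu,F(\cdot)\rangle$ at $\bar x$. This is the curvature referred to above. The multipliers are the points $\hat\lambda+\mu\nu$, $\mu\in\mathbf R$, and $H(\hat\lambda+\mu\nu)=H(\hat\lambda)+\mu B$. Finitely many of them are critical. The positive results also require

**(A3)** $B$ is semidefinite on $V$, or there are at most two critical multipliers.

For example, adjoin to regular constraints one constraint $\|G(x)\|^2=0$, or one constraint $G_1(x)G_2(x)=0$ with $G_1(\bar x)=G_2(\bar x)=0$. Then $B$ is semidefinite in the first case and has rank at most two in the second, so (A2) implies (A3).

Following [6], we consider iterations $(x^{k+1},\lambda^{k+1})=(x^k+\xi,\lambda^k+\eta)$, where $(\xi,\eta)$ is a solution, with minimal $\|\xi\|$, of
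$$
\begin{aligned}
&\frac{\partial L}{\partial x}(x^k,\lambda^k)+\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k)\xi+(F'(x^k))^{\rm T}\eta+\theta(x^k,\lambda^k,\xi)=0,\\
&F(x^k)+F'(x^k)\xi=0 .
\end{aligned}\tag{2}
$$
The perturbation is subject to the following condition.

**(P)** $\theta$ is continuous, and $\theta(x,\lambda,\xi)=O(\|\xi\|^2)$ as $\xi\to0$, uniformly for $x$ near $\bar x$ and $\lambda$ in bounded sets.

Basic SQP corresponds to $\theta=0$. By [6, Sect. 2.1], the linearly constrained Lagrangian method [10,12] with a fixed penalty parameter $c\ge0$ corresponds to
$$
\begin{aligned}
\theta={}&\frac{\partial L}{\partial x}(x+\xi,\lambda)-\frac{\partial L}{\partial x}(x,\lambda)-\frac{\partial^2L}{\partial x^2}(x,\lambda)\xi\\
&+c(F'(x+\xi))^{\rm T}\big(F(x+\xi)-F(x)-F'(x)\xi\big),
\end{aligned}
$$
which satisfies (P) by Taylor's formula.

## 3 Basic SQP for one quadratic constraint

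Let $A$ and $B$ be symmetric matrices, and consider
$$
\text{minimize }\tfrac12\langle Ax,x\rangle\quad\text{subject to }\tfrac12\langle Bx,x\rangle=0 \tag{3}
$$
at $\bar x=0$. Here (A1) holds, $\Lambda(0)=\mathbf R$, and $H(\lambda)=A+\lambda B$. The SQP step from $(x,\lambda)$ to $(x^+,\lambda+\eta)$ is given by
$$
H(\lambda)x^++\eta Bx=0,\qquad \langle Bx,x^+\rangle=\tfrac12\langle Bx,x\rangle. \tag{4}
$$

Under (A2), choose coordinates in which $H(\hat\lambda)=I$ and $B=\operatorname{diag}(b_i)$. Let $c_1<\dots<c_m$ be the critical multipliers, and let $I_j=\{i: b_i\ne0,\ \hat\lambda-1/b_i=c_j\}$. For $i\in I_j$, the $i$th diagonal entry of $H(\lambda)$ is $b_i(\lambda-c_j)$. Put
$$
w_j=\sum_{i\in I_j}b_ix_i^2,\qquad y_j=c_j-\lambda,\qquad M=\sum_jw_j,\qquad g=\sum_j\frac{w_j}{y_j}.
$$
If all $y_j\neq0$ and $g\ne0$, then (4) has the unique solution
$$
\eta=\frac M{2g},\qquad x_i^+=\frac{\eta}{y_j}x_i\quad(i\in I_j),\qquad x_i^+=0\quad(b_i=0). \tag{5}
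$$
We call a trajectory *admissible* if these conditions hold at every iteration. It is then governed by the rational map
$$
T:(w,\lambda)\mapsto(w^+,\lambda^+),\qquad w_j^+=\eta^2w_j/y_j^2,\qquad\lambda^+=\lambda+\eta .
$$

**Lemma 1** *Suppose that $M$, $g$ and all $w_j$, $y_j$ are nonzero. Then*
$$
\sum_jw_j^+(c_j-\lambda^+)^2=\eta^2M^+, \tag{6}
$$
*and the Jacobian determinant of $T$ in the coordinates $(\log|w_1|,\dots,\log|w_m|,\lambda)$ equals $2M^+/M$.*

*Proof* The left side of (6) is $\eta^2\sum w_j(1-\eta/y_j)^2=\eta^2(M-2\eta g+M^+)=\eta^2M^+$.

The substitution $v_j=w_j/y_j^2$ has Jacobian one in the stated coordinates. Let $R(z)=\sum v_j(c_j-z)^2$. Then $R(\lambda)=M$ and $R'(\lambda)=-2g$, so $\lambda^+=\lambda-R(\lambda)/R'(\lambda)$. The remaining map $(v,\lambda)\mapsto(\eta^2v,\lambda^+)$ preserves the ratios $v_j/v_m$, and $\eta$ depends only on these ratios and on $\lambda$. This map is therefore triangular, with determinant
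$$
\frac{R(\lambda)R''(\lambda)}{R'(\lambda)^2}=\frac{M\sum v_j}{2g^2}=\frac{2M^+}{M}.\qquad\square
$$

By Lemma 1 and (M1), almost every trajectory is admissible. By (M1) again, null sets of pairs $(w,\lambda)$ correspond to null sets of pairs $(x,\lambda)$.

**Theorem 2** *Let problem (3) satisfy (A2) and (A3). For almost every $(x^0,\lambda^0)\in\mathbf R^n\times\mathbf R$, the SQP trajectory is admissible, and there are a critical multiplier $\bar\lambda$ and a unit vector $v\in\ker H(\bar\lambda)$ such that*
$$
\lambda^k\to\bar\lambda,\qquad x^k/\|x^k\|\to v,\qquad x^{k+1}=\tfrac12x^k+o(\|x^k\|). \tag{7}
$$
*If $B$ is semidefinite, then every admissible trajectory either satisfies (7) or has $\|x^k\|\to\infty$.*

By (5), the relations (7) hold as soon as
$$
w_j^0\ne0,\qquad\lambda^k\to c_j,\qquad \eta_k/(c_j-\lambda^k)\to\tfrac12 \tag{8}
$$
for some $j$. We treat the two alternatives in (A3) separately.

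### 3.1 Semidefinite curvature

Changing the sign of $w$ and discarding indices with $w_j=0$, we may assume that all $w_j>0$. Let $\mathsf E$ denote averaging with the weights $p_j=w_j/M$, and put
$$
\rho=(\mathsf E\,y^2)^{1/2},\qquad q=\rho^2/M .
$$
By (6), $\rho^+=|\eta|$, and hence $q^+=1/\sum(w_j/y_j^2)$. The Cauchy–Schwarz inequality gives
$$
\gamma:=q/q^+=\mathsf E\,y^2\cdot\mathsf E\,y^{-2}\ge1. \tag{9}
$$
Let $\rho_*$ be one tenth of the least distance between the $c_j$, or $\rho_*=1$ if $m=1$.

**Lemma 2** *An admissible trajectory with $\rho_k\le\rho_*$ for some $k$ satisfies (8).*

*Proof* Let $\rho\le\rho_*$, and let $c_j$ be nearest to $\lambda$. Then $|y_j|\le\rho$ and $|y_i|\ge9\rho_*$ for $i\ne j$. Thus $1-p_j\le\rho^2/(81\rho_*^2)$, and
$$
\frac{y_j}{2\eta}=\sum_ip_i\frac{y_j}{y_i}\in\Big[1-\frac{2\rho^2}{81\rho_*^2},\,1\Big].
$$
It follows that $\lambda^+$ lies strictly between $\lambda$ and $c_j$, and that $\rho^+=|\eta|\le0.6\rho$. Iterating gives (8). □

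The next lemma says that $\rho$ decreases whenever $q$ stalls.

**Lemma 3** *Let $\gamma_*=1+1/400$. If $\gamma_k\le\gamma_*$ and $\gamma_{k+1}\le\gamma_*$, then $\rho_{k+2}\le\frac34\rho_{k+1}$.*

*Proof* Take all averages with the weights $p^{k+1}$. Put $t_j=(c_j-\lambda^{k+1})/\eta_k$, $X=(1+t)^2$, $a=\mathsf Et$ and $\epsilon=1/20$. The weights $p^k$ are proportional to $Xp^{k+1}$. Hence (5), (6) and (9) give
$$
\mathsf Et^2=1,\qquad\gamma_{k+1}=\mathsf Et^{-2},\qquad\gamma_k=\frac{\mathsf EX^2}{(\mathsf EX)^2},\qquad\eta_{k+1}=\frac{\eta_k}{2\,\mathsf Et^{-1}}.
$$
Therefore $\mathsf E(t-t^{-1})^2\le\epsilon^2$, and so $\mathsf E|t^2-1|\le\epsilon$. Also $\mathsf E|X-\mathsf EX|\le\epsilon\,\mathsf EX\le4\epsilon$.

Since $X-\mathsf EX=2(t-a)+(t^2-1)$, we obtain $\mathsf E|t-a|\le5\epsilon/2$. Moreover, $\mathsf E|t|\ge1-\mathsf E|t^2-1|\ge1-\epsilon$. Thus $|a|\ge1-7\epsilon/2$, and
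$$
|\mathsf Et^{-1}|\ge|a|-\epsilon\ge1-9\epsilon/2>2/3 .
$$
This yields $|\eta_{k+1}|\le\frac34|\eta_k|$. □

*Proof of Theorem 2 for semidefinite $B$* Let $Z$ be the set of pairs $(w,\lambda)$ whose trajectory is admissible and has $\rho_k>\rho_*$ for all $k$. By Lemma 2, it suffices to show that $M_k\to\infty$ on $Z$ and that $Z$ is null.

Fix a trajectory in $Z$. Call an index $i\ge1$ *slow* if $\rho_{i+1}>\frac34\rho_i$. There are infinitely many slow indices, and each has $\gamma_{i-1}\gamma_i>\gamma_*$ by Lemma 3. If $n_k$ counts the slow indices below $k$, then
$$
\gamma_*^{\,n_k}\le(q_0/q_k)^2. \tag{10}
$$
Hence $q_k\to0$ and $M_k\ge\rho_*^2/q_k\to\infty$.

The indices $0,\dots,k-1$ split into at most $n_k+2$ blocks, within which each $\rho_i$ is at most $3/4$ of its predecessor. As $\rho_i>\rho_*$, this gives $\sum_{i<k}1/\rho_i\le4(n_k+2)/\rho_*$. With $d=c_m-c_1$ we have $|y_j|\le\rho+d$, and so
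$$
\frac{p_j^+}{p_j}=\frac{q^+}{q}\,\frac{\rho^2}{y_j^2}\ge\frac{q^+}{q}\exp(-2d/\rho).
$$
Multiplying these inequalities and using (10), we find that the quantities $u_j=\log(w_j/w_m)$, $j<m$, satisfy
$$
|u_j^k|\le C\big(1+\log(q_0/q_k)\big),
$$
where $C$ depends on the trajectory but not on $k$. Consequently, for every $\tau>0$, the trajectory eventually stays in
$$
S_\tau=\{q\le\tau,\ \rho>\rho_*,\ |u_j|\le q^{-1/m}\text{ for all }j<m\}.
$$

Now introduce the measure
$$
d\Omega=\frac{d\lambda}{M}\prod_j\frac{dw_j}{w_j}=\frac{du\,d\lambda\,dM}{M^2}=\frac{du\,d\lambda\,dq}{\rho^2}.
$$
The last equality holds because $\rho$ depends only on $(u,\lambda)$. The map $T$ is at most two-to-one: its value determines $\eta=\pm\rho^+$, and $\eta$ then determines $\lambda$ and $w$. Lemma 1 and (M2), with $\chi=1/M$, therefore give
$$
\Omega(T^{-1}E)\le\Omega(E)\quad\text{for every Borel set }E. \tag{11}
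$$

For fixed $u$ we have $\rho\ge|\lambda-\mathsf Ec|$, whence $\int_{\rho>\rho_*}\rho^{-2}d\lambda\le4/\rho_*$. By Fatou's lemma and (11),
$$
\Omega(Z)\le\liminf_{k\to\infty}\Omega(T^{-k}S_\tau)\le\Omega(S_\tau)\le\frac4{\rho_*}\int_0^\tau(2q^{-1/m})^{m-1}dq=\frac{2^{m+1}m}{\rho_*}\,\tau^{1/m}.
$$
Letting $\tau\to0$ shows that $Z$ is null. □

### 3.2 Two critical multipliers

*Proof of Theorem 2 for indefinite $B$* Now $m=2$, and $w_1w_2<0$ almost everywhere. After an affine change of $\lambda$, we have $c_1=-1$ and $c_2=1$. Put $a=(|w_2|-|w_1|)/(|w_2|+|w_1|)\in(-1,1)$. Then (5) gives
$$
\eta=\frac{a(1-\lambda^2)}{2(1+a\lambda)},\qquad
a^+=\frac{a(1+\lambda^2)+2\lambda}{1+\lambda^2+2a\lambda},\qquad
\lambda^+=\frac{a(1+\lambda^2)+2\lambda}{2(1+a\lambda)}. \tag{12}
$$
Along an admissible trajectory, $a\ne0$, $\lambda\ne\pm1$ and $1+a\lambda\ne0$.

Suppose that $a>0$ and $\lambda>0$. Then $\eta=\frac12\vartheta(1-\lambda)$ with $\vartheta=a(1+\lambda)/(1+a\lambda)\in[a,1)$, and $|w_2/w_1|$ is multiplied by $(1+\lambda)^2/(1-\lambda)^2>1$. Hence $\lambda^k\to1$ monotonically, $a_k\to1$, and (8) holds. The case $a<0$, $\lambda<0$ is symmetric.

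By (12), $1+a\lambda>0$ implies $a^+\lambda^+>0$. It remains to show that the trajectories with $a_k\lambda^k<-1$ for all $k$ form a null set.

On the region $a\lambda<-1$, write $a=\tanh s$ and $1/\lambda=\tanh t$. Here $st<0$ and $|t|<|s|$. Along the trajectories in question, (12) becomes
$$
s^+=s+2t,\qquad\tanh t^+=\phi(s,s^+):=\frac{\cosh s^+-\cosh s}{\sinh s^+}.
$$
In the coordinates $(s,s')=(s,s+2t)$, these trajectories are orbits of
$$
\Psi(s,s')=\big(s',\ s'+2\operatorname{artanh}\phi(s,s')\big)
$$
that remain in $U=\{0<|s'|<|s|,\ |\phi|<1\}$. The map $\Psi$ is at most two-to-one, and on $U$
$$
|\det\Psi'|=\frac{2|\sinh s|}{|\sinh s'|\,(1-\phi^2)}>2 .
$$
Let $Z_r$ consist of the points with $|s|\le r$ whose orbits remain in $U$. This set is bounded, and $\Psi(Z_r)\subset Z_r$. By (M2), $\int_{Z_r}|\det\Psi'|\le2\operatorname{mes}Z_r$. Hence $\operatorname{mes}Z_r=0$ for every $r$. □

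## 4 Inexact SQP for general problems

**Theorem 3** *Let problem (1) satisfy (A1)–(A3), let all critical multipliers be simple, and let (P) hold. There is an open set $\mathcal G\subset\mathbf R^n\times\mathbf R^l$ of full measure with the following property. For every compact $\mathcal C\subset\mathcal G$ there is $\varepsilon_0>0$ such that, for $(X,\lambda^0)\in\mathcal C$ and $0<\varepsilon\le\varepsilon_0$, process (2) started at $(\bar x+\varepsilon X,\lambda^0)$ is well defined. Each of its trajectories converges to $(\bar x,\bar\lambda)$ for some critical multiplier $\bar\lambda$, and*
$$
x^{k+1}-\bar x=\tfrac12(x^k-\bar x)+o(\|x^k-\bar x\|).
$$
*In particular, if $(X,\lambda^0)$ has any fixed absolutely continuous distribution, the probability of this behaviour tends to one as $\varepsilon\to0$.*

We take $\bar x=0$ and compare (2) with the following linear system for $(X^+,\lambda^+)$:
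$$
\begin{aligned}
&(F'(0))^{\rm T}\lambda^+=-f'(0), &&\Pi\big(H(\lambda^+)X+H(\lambda)(X^+-X)\big)=0,\\
&F'(0)X^+=0, &&\langle BX,X^+\rangle=\tfrac12\langle BX,X\rangle .
\end{aligned}\tag{13}
$$
These equations take values in $V^\perp\times V\times\operatorname{im}F'(0)\times\mathbf R$, which has dimension $n+l$. Call $(X,\lambda)$ *regular* if the system is nonsingular, and denote its solution by $\mathcal N(X,\lambda)$.

The map $\mathcal N$ is rational, commutes with scaling of $X$, and takes values in $V\times\Lambda(0)$. On $V\times\Lambda(0)$, with $\lambda=\hat\lambda+\mu\nu$, system (13) is system (4) for the restrictions of the forms $H(\hat\lambda)$ and $B$ to $V$.

**Lemma 4** *Let $\mathcal C$ be a compact set of regular pairs. For $(X,\lambda)\in\mathcal C$ and all sufficiently small $\varepsilon>0$, a step of (2) from $(\varepsilon X,\lambda)$ exists. Every such step leads to a point $(\varepsilon X^+,\lambda^+)$ with $(X^+,\lambda^+)=\mathcal N(X,\lambda)+O(\varepsilon)$, uniformly on $\mathcal C$.*

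*Proof* Apply $I-\Pi$ and $\varepsilon^{-1}\Pi$ to the first equation of (2). Apply $\varepsilon^{-1}(I-\nu\nu^{\rm T})$ and $\varepsilon^{-2}\nu^{\rm T}$ to the second. Apart from the terms containing $\theta$, the result is a linear system for $(X^+,\lambda^+)$. By Taylor's formula, its coefficients and right side differ from those of (13) by $O(\varepsilon)$.

Choose $r$ so that the primal component of $\mathcal N(X,\lambda)$ is within $r-1$ of $X$ on $\mathcal C$. On the ball $\|X^+-X\|\le r$, the terms containing $\theta$ are $O(\varepsilon)$ by (P). Inverting the linear part turns (2) into a fixed point problem for a continuous map of this ball into itself. By Brouwer's theorem, its fixed points form a nonempty compact set. Hence a step of minimal norm exists, every such step lies in the ball, and the estimate follows. □

*Proof of Theorem 3* We begin near a critical multiplier. For SQP, local attraction of this kind is known [3,4,9]; we derive the form needed here.

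Let $\bar\lambda=\hat\lambda+c_j\nu$ be critical, and let the unit vector $v$ span the kernel of its reduced Hessian. Since $\langle Bv,v\rangle\ne0$, the pair $(v,\bar\lambda)$ is regular, and $\mathcal N(v,\bar\lambda)=(v/2,\bar\lambda)$. Let $\hat{\mathcal N}$ be $\mathcal N$ followed by normalization of $X^+$. It is a smooth map near its fixed point $(v,\bar\lambda)$ in $S^{n-1}\times\mathbf R^l$, with values in the submanifold $(S^{n-1}\cap V)\times\Lambda(0)$.

On this submanifold use the coordinates of Sect. 3. Let $I_j=\{i_0\}$ and $\omega_i=x_i/x_{i_0}$ for $i\ne i_0$. Then (5) gives
$$
\omega^+=O(|\mu-c_j|\,\|\omega\|),\qquad \mu^+-c_j=(\mu-c_j)\big(\tfrac12+O(\|\omega\|^2)\big).
$$
Thus the derivative of $\hat{\mathcal N}$ at $(v,\bar\lambda)$ has spectral radius $1/2$.

Let $d_k$ be the distance from $(x^k/\|x^k\|,\lambda^k)$ to $(v,\bar\lambda)$, measured in a suitable norm on a chart. By Lemma 4,
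$$
d_{k+1}\le\tfrac23d_k+C\|x^k\|,\qquad x^{k+1}=\tfrac12x^k+O\big((d_k+\|x^k\|)\|x^k\|\big)
$$
as long as $d_k$ and $\|x^k\|$ are small. The conclusions of the theorem therefore hold for any trajectory on which these two numbers are once sufficiently small.

Next consider the rational map that sends $(X,\lambda)\in\mathbf R^n\times\mathbf R^l$ to the coordinates $(w,\mu)$ of $\mathcal N(X,\lambda)$. On $V\times\Lambda(0)$ it is the composition of $(X,\lambda)\mapsto(w,\mu)$ with $T$. By Lemma 1, its derivative is surjective somewhere. The exceptional set in Theorem 2 was shown to be null in the variables $(w,\mu)$. By (M1), for almost every $(X,\lambda^0)$ the orbit under $\mathcal N$ consists of regular pairs and satisfies (7).

Fix such a pair. After finitely many steps, its normalized orbit is as close as we wish to some $(v,\bar\lambda)$. Apply Lemma 4 to each of these steps. It follows that, on an open neighbourhood of $(X,\lambda^0)$ and for all small $\varepsilon$, every trajectory of (2) reaches the region of local attraction. Let $\mathcal G$ be the union of these neighbourhoods. A finite cover gives $\varepsilon_0$ for a compact subset of $\mathcal G$, and inner regularity of probability measures gives the last assertion. □

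*Remark 1* Let $l=1$. Stabilized SQP, with the residual of the optimality system as its parameter, converges superlinearly to a nearby multiplier when started near $(\bar x,\lambda^0)$ with $\lambda^0$ noncritical [7]. For that method, the probability of a critical limit in the experiment of Theorem 3 therefore tends to zero.

## 5 An attracting cycle of noncritical multipliers

We now show that (A3) cannot be omitted from Theorems 2 and 3.

**Theorem 4** *There exist $c_1<\dots<c_{10}$ such that problem (3), with*
$$
B=\operatorname{diag}(1,1,-1,\dots,-1),\qquad A=-B\operatorname{diag}(c_1,\dots,c_{10}),
$$
*has the following properties.*

(a) *SOSC holds for every $\lambda\in(c_2,c_3)$. The critical multipliers are the $c_i$, and all are simple.*

(b) *There are distinct noncritical multipliers $z_0,\dots,z_5$, a number $\varrho\in(0,1)$, and a nonempty open set of starting points, invariant under scaling of $x^0$, from which the SQP trajectory is admissible and*
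$$
\lim_{i\to\infty}\lambda^{6i+k}=z_k\quad(k=0,\dots,5),\qquad\lim_{k\to\infty}\frac{\|x^{k+6}\|}{\|x^k\|}=\varrho .
$$

The idea is to start from a limiting cycle in which one dual step has length zero, and to put two critical multipliers close to each point of that cycle. One step then becomes very sensitive to the weights $w_i$. Small changes of the weights act on this step as an arbitrary linear feedback, which we choose by Theorem 1. Finally, the zero step is given a small nonzero length. Three small parameters $h$, $\kappa$ and $\tau$ are fixed in this order.

*Proof* Part (a) holds for any choice of the $c_i$, because $H(\lambda)=\operatorname{diag}(b_i(\lambda-c_i))$. For the same reason (5) holds, with $w_i=b_ix_i^2$. We regard $w$ up to a nonzero factor and study the map
$$
\hat T([w],\lambda)=\big([w/y^2],\ \lambda+M/(2g)\big)
$$
on a manifold of dimension 10. This map is smooth at $M=0$ as well. Write $\langle u\rangle=\sum_iw_iu(c_i)$ for a function $u$ of a real variable $c$.

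**Step 1: cycles and their linearization.** Given $z_0,\dots,z_5$, with $z_6=z_0$, put
$$
P=\prod_{j=0}^5(c-z_j),\quad Q_k=\prod_{j=k+1}^5(c-z_j),\quad r_k=\frac1{c-z_k},\quad N_k=(c-z_k)(c+z_k-2z_{k+1})Q_k^2 .
$$
Suppose that $P(c_i)^2=\kappa^2>0$ for all $i$. After steps from $z_0,\dots,z_k$, the weights are proportional to $v=wQ_k^2$, and the step from $z_k$ is $\eta=\sum v_iy_i^2/(2\sum v_iy_i)$. Hence $([w],z_0)$ is a fixed point of $\hat T^6$, with dual iterates $z_k$, if
$$
\langle N_k\rangle=0\qquad(k=0,\dots,5) \tag{14}
$$
and all the numbers $D_k=\langle(c-z_k)Q_k^2\rangle$ are nonzero.

Define $\ell_k(\varphi)=\langle\varphi N_k\rangle/D_k$. Before step $k$, let $2\varphi_k$ be the variation of $\log|w|$, modulo constants, and let $\delta_k$ be the variation of $\lambda$. Differentiating the formula for $\eta$ gives $\delta_{k+1}=\ell_k(\varphi_{k+1})+\frac12(1-\ell_k(r_k))\delta_k$. Thus
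$$
\varphi_{k+1}=\varphi_k+\delta_kr_k,\qquad\delta_{k+1}=\tfrac12\delta_k+\ell_k\big(\varphi_k+\tfrac12\delta_kr_k\big). \tag{15}
$$

For $\varphi_0=\sum a_jr_j$, six steps of (15) define a $7\times7$ matrix
$$
\mathcal M:(a_0,\dots,a_5,\delta_0)\mapsto(a_0+\delta_0,\dots,a_5+\delta_5,\delta_6).
$$
Each $\delta_{k+1}$ equals $\sum_j\ell_k(r_j)a_j$ plus a linear combination of $\delta_0,\dots,\delta_k$. Row operations therefore give, with a sign independent of the data,
$$
\det(I-\mathcal M)=\pm\det\big(\ell_k(r_j)\big)_{k,j=0}^5. \tag{16}
$$

**Step 2: a cycle with a zero step.** Take
$$
z_0=z_1=0,\qquad z_2=2,\qquad z_4=-h,\qquad z_5=sh,
$$
where $h>0$ is small, $z_3$ is near 1, and $s$ is near 2. Since $Q_0=P/c$ and $Q_1=P/c^2$, the first two equations in (14) become $\langle1\rangle=0$ and $\langle(c-4)c^{-3}\rangle=0$. Moreover,
$$
\ell_0(\varphi)=\frac{\langle\varphi\rangle}{\langle c^{-1}\rangle},\qquad
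\ell_1(\varphi)=\frac{\langle\varphi\,(c-4)c^{-3}\rangle}{\langle c^{-3}\rangle},\qquad
\ell_5(\varphi)=\frac{\langle\varphi\,(c^2-z_5^2)\rangle}{\langle c\rangle}.
$$
In particular, $\ell_0(r_0)=\ell_5(r_5)=1$. For numbers $\beta_2,\dots,\beta_5$ to be chosen later, we impose
$$
\ell_5(r_0)=-1, \tag{17}
$$
$$
(3\ell_5+\ell_0)(r_j)=\frac{2\beta_j-(2\ell_1+\ell_5+\ell_0)(r_j)}{\ell_1(r_0)}\qquad(j=2,\dots,5). \tag{18}
$$

Three eigenvalues of $\mathcal M$ can now be split off successively.

- Since $r_0=r_1$, the vector $(1,-1,0,\dots,0)$ has eigenvalue 1.
- By (15), $\delta_6=\ell_5(\varphi_6)$. So $\mathcal M$ maps into the hyperplane $\delta_0=\ell_5(\varphi_0)$, which gives an eigenvalue 0.
- By (17), the vector $(\varphi_0,\delta_0)=(r_0,-1)$ lies in this hyperplane. It is sent to zero in one step, which gives another eigenvalue 0.

The other four eigenvalues are those of the map $\mathcal M':(a_j)_{j=2}^5\mapsto(a_j+\delta_j)_{j=2}^5$, computed from $\varphi_0=\sum_{j\ge2}a_jr_j$ and $\delta_0=\ell_5(\varphi_0)$. For these data, (15) gives $\delta_1=(\ell_5+\ell_0)(\varphi_0)$, and then (15) and (18) give
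$$
\varphi_2=\varphi_0+(2\ell_5+\ell_0)(\varphi_0)\,r_0,\qquad\delta_2=\sum_{j\ge2}\beta_ja_j. \tag{19}
$$

**Step 3: the limit $\kappa\to0$.** For small $\kappa>0$, the equation $P^2=\kappa^2$ has two simple real roots near each of the five nodes $z_j$, $j\in\{0,2,3,4,5\}$. These ten roots will be the $c_i$.

With $y=c-z_j$, the two roots near $z_j$ solve $y^2=\sigma_jy+\pi_j$. The coefficients are analytic in $(\kappa,z_3,s)$ and vanish at $\kappa=0$. Also $\pi_j>0$ and $\sigma_j=O(\pi_j)$. For $j\ge2$, this holds because the roots are $y=\pm\kappa/P'(z_j)+O(\kappa^2)$.

For $j=0$, since $Q_1(0)<0$, the roots are the two small zeros of $P+\kappa$, and $\pi_0=\kappa/|Q_1(0)|+O(\kappa^2)$. The reciprocals of all six zeros of $P+\kappa$ sum to zero. Hence $\sigma_0/\pi_0$ is the sum of the reciprocals of the other four zeros. It is analytic, and at $\kappa=0$ it equals $S=\sum_{j\ge2}1/z_j$.

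Parametrize the two weights near $z_j$ by $W_j=\sum w$ and $t_j=\sum w/y$, and fix $W_0=1$. Then $\sum wy=\sigma_jW_j+\pi_jt_j$, so both weights tend to $W_j/2$ as $\kappa\to0$.

Let $u$ be meromorphic near the nodes, with at most simple poles there. Dividing $yu$ by $y^2-\sigma_jy-\pi_j$ shows that $\langle u\rangle$ extends analytically to $\kappa=0$, where
$$
\langle u\rangle=\sum_j\big(W_j\operatorname{fp}_{z_j}u+t_j\operatorname{res}_{z_j}u\big). \tag{20}
$$
Here $\operatorname{fp}$ is the constant term of the Laurent expansion.

Poles of higher order at 0 are reduced by the identity $\pi_0c^{-2}=1-\sigma_0c^{-1}$, valid at the two small roots. If $u$ is analytic at 0, this identity shows that $\pi_0^i\langle uc^{-2i}\rangle$ and $\pi_0^i\langle uc^{-2i-1}\rangle$, $i=1,2$, also extend analytically. At $\kappa=0$,
$$
\pi_0^i\langle uc^{-2i}\rangle=u(0),\qquad\pi_0\langle uc^{-3}\rangle=u'(0)+(t_0-S)u(0).
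$$
Write the second equation of (14) as $\pi_0\langle(c-4)c^{-3}\rangle=0$. At $\kappa=0$ it says that $t_0=S+1/4$, and then $\pi_0\langle c^{-3}\rangle=1/4$ and $\pi_0\ell_1(r_0)=-16$. Near such a point,
$$
\frac1{\ell_1(r_0)},\quad \ell_1(\pi_0c^{-2}),\quad \ell_1(r_j)\ \ (j\ge2) \tag{21}
$$
are analytic, and the first of them vanishes at $\kappa=0$.

Thus (14), (17), (18) form an analytic system of eleven equations for the eleven unknowns $z_3,s,t_0,W_2,\dots,W_5,t_2,\dots,t_5$. At $\kappa=0$ the right sides of (18) vanish, so the system does not depend on $\beta$.

**Step 4: the solution at $\kappa=0$.** We use (20) throughout. The equation $\langle N_2\rangle=0$ gives $z_3=1$, and we already have $t_0=S+1/4$. The equations $\langle N_3\rangle=0$ and $\langle N_4\rangle=0$ give, in turn,
$$
W_2=\tfrac1{48}s^2h^4+O(h^5),\qquad W_3=\big(2s+\tfrac23\big)s^2h^4+O(h^5).
$$
The remaining equations of (14) amount to $\langle1\rangle=\langle c^2\rangle=0$, and they give
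$$
W_4=-\frac{s^2}{s^2-1}+O(h^2),\qquad W_5=\frac1{s^2-1}+O(h^2).
$$
Consequently,
$$
\frac{\langle c\rangle}h=\frac s{s-1}+O(h),\qquad h\langle c^{-1}\rangle=\frac1{s-1}+O(h),\qquad\ell_5(r_0)=1-s+O(h).
$$
These are rational functions of $(h,s)$, regular at $(0,2)$. So (17) has a simple root $s=2+O(h)$.

By (17), $\langle c^{-1}\rangle=2\langle c\rangle/z_5^2$. Equation (18) then reads
$$
3+\big(3z_j^2-\tfrac52z_5^2\big)\frac{\langle r_j\rangle}{\langle c\rangle}=0,\qquad\text{that is,}\qquad\langle r_j\rangle=\frac{6\langle c\rangle}{5z_5^2-6z_j^2}. \tag{22}
$$
This determines $t_j$, because $\langle r_j\rangle=t_j+\sum_{i\ne j}W_i/(z_i-z_j)$.

Every elimination above was nonsingular. Hence, for small $h>0$, the Jacobian of the eleven equations is nonsingular at this solution. Note that $W_4<0$, while $W_0,W_2,W_3,W_5>0$.

We need the leading terms of $t_2$ and $t_3$. For $j=2,3$, the relations $\langle1\rangle=\langle c^2\rangle=0$ give
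$$
z_j^4\langle r_j\rangle=-z_j^2\langle c\rangle-\langle c^3\rangle+\langle c^4r_j\rangle,\qquad\langle c^4r_j\rangle=z_j^4t_j+O(h^4).
$$
Compare this with (22), using $\langle c\rangle=2h+O(h^2)$ and $\langle c^3\rangle=4h^3+O(h^4)$. We obtain
$$
z_j^4t_j=\langle c^3\rangle-\tfrac56z_5^2\langle c\rangle+O(h^4)=-\tfrac83h^3+O(h^4).
$$
The other leading terms, as $h\to0$, are
$$
t_0\sim-\tfrac1{2h},\qquad D_2\sim-8h^4,\qquad D_3\sim-\tfrac83h^4,\qquad D_4\sim4h^3,
$$
$$
N_3(0)\sim-4h^4,\qquad N_3'(0)\sim-4h^3,\qquad N_3(2)\to48,
$$
$$
N_4(0)\sim-20h^4,\qquad N_4'(0)\sim4h^3,\qquad N_4'(-h)\sim-54h^3,\qquad N_4(z_j)\to z_j^4\ \ (j=2,3).
$$
Let $e$ be the function equal to 1 near the node 0 and to 0 near the other nodes. Substitution in (20) and (22) yields the following limits as $h\to0$:
$$
\begin{array}{c|cccccc}
 & r_0 & e/h & r_2 & r_3 & r_4 & r_5\\ \hline
\ell_0 & 1 & 1 & 0 & 0 & 6/7 & -3\\
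\ell_2 & 1 & 0 & -1/3 & 0 & 0 & 0\\
h\ell_3 & 3/4 & 3/2 & 3 & 0 & 3/2 & -3/4\\
\ell_4 & 7/2 & -5 & -2/3 & -2/3 & 13 & 5/2\\
\ell_5 & -1 & -2 & 0 & 0 & -2/7 & 1
\end{array}\tag{23}
$$

The last five columns of (23) are linearly independent. Indeed, in a vanishing combination, the rows $\ell_2$ and $\ell_0+3\ell_5$ eliminate $r_2$ and $e/h$. The rows $h\ell_3$ and $\ell_5$ then eliminate $r_4$ and $r_5$, and the row $\ell_4$ eliminates $r_3$.

**Step 5: choice of the feedback.** Still at $\kappa=0$, regard $\delta_2$ as a free input and put $a_j^+=a_j+\delta_j$. By (18) and (19), $\varphi_2=\varphi_0-\ell_5(\varphi_0)r_0$. The equation $a_2^+=a_2+\delta_2$ and the equations (15) for $k=2,3,4$ have the form
$$
Ea^+=Ga+b\,\delta_2,\qquad b=(1,0,0,0)^{\rm T},
$$
where $E$ is unit lower triangular. The hypothesis of Theorem 1 says that the last three rows of $G-\zeta E$ are independent for every $\zeta\in\mathbf C$.

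Multiply the middle one of these three rows by $h$. By (23), the rows then tend, as $h\to0$, to
$$
\begin{pmatrix}
(\zeta-2)/3&1-\zeta&2/7&-1\\
3\zeta&0&12/7&-3/2\\
-2\zeta/3&-2\zeta/3&7\zeta+7&-\zeta
\end{pmatrix}.
$$
The coefficient matrix of $\zeta$ has rank 3. For finite $\zeta$, use the middle row to clear the last column. The other two rows become
$$
\Big(-\frac{5\zeta+2}3,\ 1-\zeta,\ -\frac67,\ 0\Big),\qquad\Big(-\frac{2\zeta}3-2\zeta^2,\ -\frac{2\zeta}3,\ \frac{41\zeta+49}7,\ 0\Big).
$$
They are dependent only if
$$
(\zeta+1)(241\zeta+98)=0\quad\text{and}\quad41\zeta^2+12\zeta-49=0,
$$
and these equations have no common root. The limiting pencil thus has rank 3 on the whole Riemann sphere. By compactness, the same is true for small $h>0$.

Fix such an $h$, small enough that the conclusions of Step 4 hold and that the last five columns of (23) are independent before passage to the limit. By Theorem 1, choose $\beta$ so that $E^{-1}(G+b\beta^{\rm T})$ is nilpotent.

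**Step 6: positive $\kappa$.** For this $\beta$, the implicit function theorem solves (14), (17), (18) for all small $\kappa>0$. All $D_k$ are nonzero, and the weights near $z_j$ have the sign of $W_j$. Since $z_4$ is the leftmost node, the signs of $-w$ are those of the diagonal of $B$.

By (19), $\mathcal M'$ tends to the nilpotent matrix of Step 5 as $\kappa\to0$. Thus $\mathcal M$ has the simple eigenvalue 1, and its other six eigenvalues lie in the open unit disc.

Let $\Delta$ be the determinant with rows $\ell_0,\dots,\ell_5$ and columns $r_0,c^{-2},r_2,\dots,r_5$. Multiply its second column by $\pi_0$, and divide the row $\ell_1$ by $\ell_1(r_0)$. As $\kappa\to0$, that row tends to $(1,0,\dots,0)$ by (21), while $\ell_k(\pi_0c^{-2})\to\ell_k(e)$ for $k\ne1$. By the choice of $h$, we have $\Delta\ne0$ for small $\kappa$. Fix such a $\kappa$.

**Step 7: opening the zero step.** Replace $z_1=0$ by $z_1=\tau$, keeping $\kappa$ and the other $z_k$. The ten simple roots $c_i$ of $P^2=\kappa^2$ move smoothly with $\tau$. Since $\Delta\ne0$, the six linear equations (14) for $w\in\mathbf R^{10}$ are independent. They therefore have a smooth solution $w(\tau)$ with the same signs. On the points $c_i$ we have $r_1-r_0=\tau c^{-2}+O(\tau^2)$, so (16) gives
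$$
\det(I-\mathcal M)=\pm\tau\Delta+O(\tau^2).
$$
The simple real eigenvalue near 1 thus crosses 1 at $\tau=0$. For small $\tau\ne0$ of the appropriate sign, all seven eigenvalues of $\mathcal M$ lie in the open unit disc. Fix such a $\tau$, small enough that the $z_k$ are distinct and
$$
\varrho:=\kappa^{-1}\prod_{k=0}^5|z_{k+1}-z_k|\in(0,1).
$$
No $z_k$ is critical, since $P(z_k)=0$.

The functions $1,r_0,\dots,r_5$ are now linearly independent on the ten points $c_i$. Hence the seven eigenvalues of $\mathcal M$ are eigenvalues of the derivative of $\hat T^6$. The solutions of (14) near $w(\tau)$ give a three-dimensional manifold of fixed points of $\hat T^6$, all with the same dual cycle. This manifold accounts for the other three eigenvalues.

Choose local coordinates $(u,v)\in\mathbf R^3\times\mathbf R^7$ in which the manifold is $\{v=0\}$. In a suitable norm, $\hat T^6$ satisfies
$$
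\|v^+\|\le\vartheta\|v\|,\qquad\|u^+-u\|\le C\|v\|, \tag{24}
$$
with $\vartheta<1$. Every orbit that starts close enough therefore stays close and converges to a point of the manifold.

The corresponding pairs $(x^0,\lambda^0)$ form a nonempty open set, invariant under scaling of $x^0$. Their SQP trajectories are admissible, because all steps of the cycle are nonzero, and $\lambda^{6i+k}\to z_k$. Finally, by (5), $|x_i^{k+6}/x_i^k|\to\prod_j|z_{j+1}-z_j|/|P(c_i)|=\varrho$ for every $i$. This proves (b). □

*Remark 2* The same cycle attracts every method (2) that satisfies (P), including the linearly constrained Lagrangian method, provided that $\|x^0\|$ is small and $([w^0],\lambda^0)$ is close to the fixed point. Indeed, Lemma 4 adds terms $O(\|x^{6i}\|)$ to both inequalities in (24), and these terms decrease geometrically near the cycle.

*Remark 3* Theorem 4 shows that dual nonconvergence, the scenario regarded as uncommon in [6], can have positive probability for one quadratic constraint under SOSC. This probability does not tend to zero as $x^0\to\bar x$. The data of the example are special, however: all ten critical multipliers lie on one level set of $|P|$. We do not know whether attraction is almost sure for generic data violating (A3). Higher corank and quasi-Newton updates are also outside the scope of our results.

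## References

1. Batterson, S., Smillie, J.: Rayleigh quotient iteration for nonsymmetric matrices. Math. Comp. **55**, 169–178 (1990)
2. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
3. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. Numer. Math. **35**, 95–111 (1980)
4. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. **167**, 355–379 (2018)
5. Izmailov, A.F., Solodov, M.V.: On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions. Math. Program. **117**, 271–304 (2009)
6. Izmailov, A.F., Solodov, M.V.: On attraction of linearly constrained Lagrangian methods and of stabilized and quasi-Newton SQP methods to critical multipliers. Math. Program. **126**, 231–257 (2011)
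7. Izmailov, A.F., Solodov, M.V.: Stabilized SQP revisited. Math. Program. **133**, 93–120 (2012)
8. Izmailov, A.F., Solodov, M.V.: Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. TOP **23**, 1–26 (2015)
9. Izmailov, A.F., Uskov, E.I.: Attraction of Newton method to critical Lagrange multipliers: fully quadratic case. Math. Program. **152**, 33–73 (2015)
10. Murtagh, B.A., Saunders, M.A.: A projected Lagrangian algorithm and its implementation for sparse nonlinear constraints. Math. Program. Study **16**, 84–117 (1982)
11. Parlett, B.N.: The Symmetric Eigenvalue Problem. SIAM, Philadelphia (1998)
12. Robinson, S.M.: A quadratically convergent algorithm for general nonlinear programming problems. Math. Program. **3**, 145–156 (1972)
13. Sontag, E.D.: Mathematical Control Theory, 2nd edn. Springer, New York (1998)
14. Uskov, E.I.: On the attraction of Newton's method to critical Lagrange multipliers. Zh. Vychisl. Mat. Mat. Fiz. **53**, 1272–1286 (2013)
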